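# COLLUSION WITHOUT CONVERGENCE: WHAT LIES OUTSIDE THE COMPETITIVE BASIN OF POLICY-GRADIENT LEARNERS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two policy-gradient pricing agents with one-step memory are known to compete if they are impatient or start inside an explicit safe basin. We ask whether collusion has a basin of its own. The answer depends on whether learning is required to settle. Runs that settle at a supracompetitive outcome start from a set of measure zero, however patient the agents are. Nevertheless, a set of initializations of positive measure keeps prices supracompetitive forever. With a centered memory feature and a uniformly random starting history, exchanging high and low prices reverses the direction of learning. We use this symmetry to construct figure-eight learning cycles and prove that they are surrounded by invariant tori of positive total volume. On these tori the agents take turns pricing higher and earn, on average, exactly half of the collusive gain. In this setting, if the gain $\Delta$ from undercutting is at least one ninth of the benefit $\Gamma$ from a rival's high price, the known necessary condition $\delta>\Delta/\Gamma$ is also sufficient for collusion with positive probability, for almost every discount factor $\delta$.

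## 1 INTRODUCTION

Anonymous (2027) studies two pricing agents that follow exact gradients of their own discounted profits. With one-step memory, an agent raises its high-price probabilities exactly when its rival's reciprocity exceeds $\rho^\star=\Delta/(\delta\Gamma)$. This gives a patience condition and a safe basin, both of which are one-sided. It leaves open whether a randomly initialized pair can collude at all.

The model makes this question delicate. Each agent's incentive is set by its rival's reciprocity, and neither agent has a direct reason to maintain its own. The interior rest points form a surface, none of them is a strict equilibrium, and the linearized dynamics have trace zero at each.

We first study *settled collusion*. Identical copies of a sufficiently reciprocal policy converge to supracompetitive prices. We show that this behavior is exceptional: almost no initialization settles anywhere except at competition.

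Our main result concerns *unsettled collusion*. The first result suggests that almost every run ends in competition, and we prove that this is false. For a centered feature and uniform starting histories, a positive-measure set of runs oscillates forever around a supracompetitive policy. The proof finds a periodic orbit by shooting, reduces its stability to a scalar Hill equation, and applies the Kolmogorov–Arnold–Moser (KAM) theorem for reversible flows. The construction works all the way down to the patience threshold.

## 2 RELATED WORK

Three lines of work are relevant. The first concerns learned collusion and reciprocity. The model, gradient formula and reciprocity threshold come from Anonymous (2027). Ashkenazi-Golan et al. (2024) obtain open collusive basins around strict equilibria. The interior rest points here are instead pairs of equalizers (Boerlijst et al., 1997), against which every policy earns the same payoff. Fujimoto & Kaneko (2019) find exploitation between reactive learners under a different update rule. McAvoy et al. (2022) observe in simulations that selfish pairs mostly defect. Wolfe & Plotkin (2026) study cooperation in large populations of reactive gradient learners with unequal learning rates.

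The second concerns recurrence in learning. Tori, chaos and recurrence occur in zero-sum games because of Hamiltonian or volume-preserving structure (Sato et al., 2002; Mertikopoulos et al., 2018). Vlatakis-Gkaragkounis et al. (2020) use volume preservation to rule out stable mixed equilibria. We borrow that idea, but must first control a nonzero divergence.

The third concerns reversibility. LaPorte et al. (2023) found that exchanging cooperation and defection reverses the adaptive dynamics of the donation game. Balabanova et al. (2026) study tori cut out by exact first integrals in an alternating variant. Both works follow a single evolving population. To our knowledge, a positive-measure family of invariant tori has not previously been established for two independent learners in a repeated social dilemma.

## 3 MODEL

**Repeated pricing.** Agents $i\in\{1,2\}$ choose prices $A_i\in\{H,L\}$ and receive
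$$u_0+\Gamma\mathbf 1\{A_{-i}=H\}+\Delta\mathbf 1\{A_i=L\},\qquad \Gamma>\Delta>0 .$$
The objective $J_i$ is the expected payoff discounted by $\delta\in(0,1)$. The two prices preceding the first period are independently $H$ with probability $\nu\in[0,1)$. Thus $\nu=0$ is the competitive start $LL$, and $\nu=1/2$ is the uniform start.

**Policies.** For a fixed $c\in[0,1]$, agent $i$ has logits $u_i^+=\theta_i+(1-c)\lambda_i$ and $u_i^-=\theta_i-c\lambda_i$. It chooses $H$ with probability $p_i^+=\sigma(u_i^+)$ after a rival's $H$, and $p_i^-=\sigma(u_i^-)$ after a rival's $L$, where $\sigma$ is the logistic function. The map from parameters to $p\in(0,1)^4$ is a diffeomorphism, so null sets are the same in both coordinates. Write
$$r=\Delta/\Gamma,\quad \rho^\star=r/\delta,\quad \rho_i=p_i^+-p_i^-,\quad a_i=\rho_i-\rho^\star,\quad f_i^\pm=p_i^\pm(1-p_i^\pm).$$

**Learning.** Each agent follows the gradient $\nabla_iJ_i$ with respect to $(\theta_i,\lambda_i)$, in learning time $s$. Let $x_i$ be its normalized discounted frequency of playing $H$, and $d_i$ that of having just observed $H$. Then
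$$x_i=p_i^-+\rho_id_i,\qquad d_i=(1-\delta)\nu+\delta x_{-i}.\tag{1}$$
Up to terms that agent $i$ does not control, $(1-\delta)J_i=\delta\Gamma a_{-i}x_i$. Differentiating (1) recovers the dynamics of Anonymous (2027):
$$\frac{d}{ds}\begin{pmatrix}u_i^+\\u_i^-\end{pmatrix}=Na_{-i}Mv_i,\qquad v_i=\begin{pmatrix}d_if_i^+\\(1-d_i)f_i^-\end{pmatrix},\tag{2}$$
$$N=\frac{\delta\Gamma}{(1-\delta)(1-\delta^2\rho_1\rho_2)},\qquad M=\begin{pmatrix}1+(1-c)^2&1-c(1-c)\\1-c(1-c)&1+c^2\end{pmatrix}.$$
The entries of $M$ lie in $[3/4,2]$, and $\det M=1$.

**Outcome.** Let $\bar\kappa(p)$ be the expected collusion index over a fixed evaluation horizon, with the same starting law. This is discounted average market profit, rescaled to be $0$ at $LL$ and $1$ at $HH$. Because payoffs are additive, it equals the expected discounted share of high prices. A policy pair is *competitive* if it almost surely never produces a high price.

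A run *settles* if $p(s)$ converges in $[0,1]^4$ and
$$\int_0^\infty\big(\|\nabla_1J_1\|^2+\|\nabla_2J_2\|^2\big)\,ds<\infty.\tag{3}$$
The analogue of (3) always holds for a single agent ascending a bounded objective.

## 4 SETTLED COLLUSION: A BASIN OF MEASURE ZERO

For $\delta>r$, let $\mathcal M=\{p\in[0,1]^4:\rho_1=\rho_2=\rho^\star\}$ be the surface of equalizer pairs.

**Proposition 1** (Possible limits). *If $\delta\le r$, every run converges to $p=0$. If $\delta>r$, every convergent run has its limit in $\{0\}\cup\mathcal M$, and identical agents with $\rho_i(0)>\rho^\star$ converge to a noncompetitive point of $\mathcal M$.*

Self-play from a common checkpoint can therefore converge to collusion. The next result shows how little this says about nearby initializations.

**Proposition 2** (Almost no run settles at collusion). *Fix any $\Gamma,\Delta,\delta,c,\nu$. There is a set $\mathcal E$ of at most five symmetric policy pairs such that, for Lebesgue-almost every initialization:*

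1. *if the run settles, its limit is competitive;*
2. *if the run converges without satisfying (3), its limit is competitive or lies in $\mathcal E$.*

The result covers asymmetric limits, in which one agent exploits the other, and limits with infinite logits. See Appendices A.1–A.3 for the proofs.

## 5 UNSETTLED COLLUSION: PERMANENT PRICE CYCLES

Throughout this section $c=\nu=1/2$. Let $m_i=p_i^++p_i^--1$ measure agent $i$'s price level. Let $p^\circ$ be the pair in which both agents use $p_i^\pm=(1\pm\rho^\star)/2$. Define
$$\delta_c=\min\Big\{1,\sqrt{r(10-9r)}\Big\},\qquad k=\frac{(1+r)\big(r(10-9r)-\delta^2\big)}{\delta^2-r^2}.\tag{4}$$
Then $k>0$ for $r<\delta<\delta_c$, and $\delta_c=1$ whenever $r\ge1/9$.

**Figure-eight cycles.** After magnification near $p^\circ$, the learning dynamics approach
$$P'=U,\quad Q'=W,\quad U'=-kPU-2QW,\quad W'=kPW+(2+k)QU.\tag{5}$$
Here $P$ is proportional to $m_1+m_2$ and $Q$ to $m_1-m_2$. System (5) conserves $I=U+Q^2+kP^2/2$.

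**Proposition 3** (An elliptic figure eight). *For every $k>0$, system (5) has a periodic orbit on $\{I=1\}$ that projects to a figure eight in the $(P,Q)$ plane. The orbit depends analytically on $k$. Its Floquet multipliers are $1,1,e^{\pm2\mathrm i\vartheta(k)}$, where $\vartheta:(0,\infty)\to(0,\pi)$ is analytic and nonconstant.*

Each agent has the higher price level on one lobe. In the limiting case $k=0$, the curve has constant speed and curvature proportional to $Q$, so it is Euler's figure-eight elastica.

**Persistence.** A single cycle has measure zero, but ellipticity lets us surround it with tori of the exact dynamics.

**Proposition 4** (Permanent collusion on a set of positive measure). *For almost every $\delta\in(r,\delta_c)$, every neighborhood of $p^\circ$ contains a union of invariant two-dimensional tori of (2) that has positive Lebesgue measure. Every run on such a torus is dense in it, the difference $m_1-m_2$ changes sign infinitely often, and*
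$$\lim_{S\to\infty}\frac1S\int_0^S\bar\kappa(p(s))\,ds=\frac12.\tag{6}$$

These agents remain responsive, since both reciprocities stay near $\rho^\star$. All four high-price probabilities also stay above any prescribed number smaller than $(1-\rho^\star)/2$, if the neighborhood is small enough. The index is therefore bounded away from zero at all learning times, even when evaluated from $LL$.

**Corollary 1** (The patience condition is sharp). *Let $\Delta/\Gamma\ge1/9$, and draw the four initial parameters from an everywhere positive density. For almost every $\delta\in(0,1)$,*
$$\mathbb P\Big(\liminf_{s\to\infty}\bar\kappa(p(s))>0\Big)>0\iff\delta>\Delta/\Gamma .$$
*Conditional on this event, learning almost surely does not settle.*

The corollary combines Propositions 1, 2 and 4. For the payoffs $(\Gamma,\Delta)=(1,1/2)$ used by Anonymous (2027), it gives collusion for almost every $\delta>1/2$. Near $\delta=0.95$, the cycles lie close to $(p^+,p^-)\approx(0.763,0.237)$. See Appendices A.4–A.7 for the proofs.

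## 6 CONCLUSION

With one-step memory, collusion almost never settles, yet it can last forever from a set of initializations of positive measure. Two natural ways of auditing these agents can therefore mislead. Testing identical copies finds convergence to collusion that is atypical of independent initializations. Keeping only runs that have settled discards almost all of the lasting collusion.

## REPRODUCIBILITY STATEMENT

No step uses numerical computation. Beyond standard facts about differential equations and measure, the only external result needed is the KAM theorem stated in Appendix A.7. Appendix A.8 records what remains unproved.

## A APPENDIX

The factor $N$ lies between two positive constants, so we change time by $d\tau=N\,ds$. In probability coordinates, (2) becomes the vector field
$$X=a_2X_1+a_1X_2,$$
where $X_i$ moves only agent $i$ and has components $\operatorname{diag}(f_i^+,f_i^-)Mv_i$. These fields are analytic on a neighborhood of the closed cube. We write $X_ih$ for the derivative of a function $h$ along $X_i$. Put $g_i=X_ia_i$, and note that $X_ia_{-i}=0$.

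### A.1 Proof of Proposition 1

Suppose a run converges and $a_2$ has a nonzero limit. Both logits of agent 1 eventually move in one direction, at speeds within a factor $8/3$ of each other. They cannot remain bounded, because their speeds would then be bounded below. Hence both diverge with the same sign, so $\rho_1\to0$ and $a_1\to-\rho^\star<0$. The same argument now gives $p_2^\pm\to0$, and then $p_1^\pm\to0$. By symmetry, every nonzero limit has $a_1=a_2=0$.

If $\delta\le r$, then $a_i<0$ always, so all probabilities decrease and converge. Their limit has $\rho_i\le p_i^+(0)<1\le\rho^\star$ and is therefore zero.

Identical agents remain identical and satisfy $da_1/d\tau=g_1a_1$. If $a_1(0)>0$, it stays positive, so all probabilities increase to positive limits. ∎

### A.2 Supporting Results for Settled Collusion

Assume $\delta>r$, and parametrize $\mathcal M$ by $w_i=p_i^-\in[0,1-\rho^\star]$. Fix a noncompetitive $z\in\mathcal M$. This excludes the case $\nu=w_1=w_2=0$, so (1) gives $0<d_i<1$ at $z$. At most one of $f_i^\pm$ vanishes there. Thus $v_i\ne0$, and differentiating (1) gives
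$$X_id_{-i}=\frac{\delta\,v_i^\top Mv_i}{1-r^2}>0\quad\text{at }z.\tag{7}$$
We also have
$$g_i=d_if_i^+(M_{11}f_i^+-M_{12}f_i^-)+(1-d_i)f_i^-(M_{12}f_i^+-M_{22}f_i^-).\tag{8}$$
In particular, $g_i(z)>0$ if $w_i=0$, and $g_i(z)<0$ if $w_i=1-\rho^\star$.

The field $X_i$ depends on the rival only through $d_i$. Writing $Z_i=\partial X_i/\partial d_i$, we obtain
$$[X_1,X_2]=(X_1d_2)Z_2-(X_2d_1)Z_1,\qquad \det(X_i,Z_i)=-(f_i^+f_i^-)^2,\tag{9}$$
where the determinant is taken in agent $i$'s two coordinates.

**Lemma 1** (Removing a total derivative). *Suppose $g_1(z)\ne0$. Let $h_1,h_2$ be smooth near $z$, and let $\Lambda$ be a covector at $z$ with $\Lambda(X_i)=h_i(z)$ for both $i$. There are smooth functions $\phi,B$ near $z$ such that*
$$a_2h_1+a_1h_2=X\phi+Ba_1^2,$$
*and, at $z$,*
$$g_1B=X_1h_2-X_2h_1-\Lambda([X_1,X_2]).$$

*Proof.* The field $X_2$ is nonzero and tangent to $\Sigma=\{a_1=0\}$. Solve $X_2\phi=h_2$ locally on $\Sigma$, with differential at $z$ equal to the restriction of $\Lambda$. Since $X_1$ is transverse to $\Sigma$, we can extend $\phi$ by solving $X_1\phi=h_1$. Then $d\phi(z)=\Lambda$. The function $h_2-X_2\phi$ vanishes on $\Sigma$, so it equals $a_1B$ for a smooth $B$. This gives the first identity. Applying $X_1$ to $h_2-X_2\phi=a_1B$ at $z$ gives the second. ∎

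Let $\mathcal E$ be the set of noncompetitive points of $\mathcal M$ at which $g_1=g_2=0$.

**Lemma 2** (Exceptional points). *The set $\mathcal E$ consists of at most five points, all symmetric and interior. At each, $\partial g_i/\partial w_{-i}\neq0$ along $\mathcal M$.*

*Proof.* The points are interior by the boundary signs of (8). The ratio
$$y_i=\frac{f_i^-}{f_i^+}=\frac{w_i}{w_i+\rho^\star}\cdot\frac{1-w_i}{1-w_i-\rho^\star}$$
increases strictly with $w_i$. The equation $g_i=0$ reads
$$\frac{d_i}{1-d_i}=\frac{y_i(M_{22}y_i-M_{12})}{M_{11}-M_{12}y_i}.$$
For $y_i>0$, the right side is positive only on $(M_{12}/M_{22},M_{11}/M_{12})$, where it is increasing. Hence $d_1-d_2$ has the sign of $w_1-w_2$. But (1) gives $d_1-d_2=\delta(w_2-w_1)/(1+r)$, so $w_1=w_2=w$.

Substituting $d_i=((1-\delta)\nu+\delta w)/(1-r)$ in (8) gives a polynomial in $w$ of degree at most five. It is negative at $w=1-\rho^\star$, so it has at most five roots.

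If (8) and its derivative in $d_i$ both vanished, then $M(f_i^+,-f_i^-)^\top=0$, which is impossible. Since $\partial d_i/\partial w_{-i}=\delta/(1-r^2)$, the last claim follows. ∎

**Lemma 3** (Bounded volume contraction). *Suppose a run converges to $z$. If $z\in\mathcal E$, suppose also that (3) holds. Then $\int_0^T\operatorname{div}X\,d\tau$ is bounded in $T$.*

*Proof.* We have $\operatorname{div}X=a_2\operatorname{div}X_1+a_1\operatorname{div}X_2$.

First let $z\notin\mathcal E$, and label the agents so that $g_1(z)\ne0$. By Lemma 1 with $h_i=\operatorname{div}X_i$, it suffices to prove $\int a_1^2\,d\tau<\infty$. There are three cases.

*Some $w_j$ lies in $(0,1-\rho^\star)$.* By (7) and (9), the bracket $[X_1,X_2]$ lies outside the span of $X_1,X_2$ at $z$. Apply Lemma 1 with $h_1=h_2=0$ and with $\Lambda$ nonzero on the bracket. Then $Ba_1^2=-X\phi$ with $B(z)\ne0$, so the integral is finite.

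*Both $w_i$ equal the same endpoint.* Then $g_1(z)$ and $g_2(z)$ have the same strict sign. Integrating $X(a_1a_2)=g_1a_2^2+g_2a_1^2$ proves the claim.

*The $w_i$ equal opposite endpoints.* We show that this case cannot occur. Label the agents so that $w_1=0$. Along the run,
$$\chi=-\exp\big(M_{12}u_1^+/M_{11}-u_1^-\big)\to-\infty .$$
From (2), $X\chi=a_2h_1$, where
$$h_1=(1-d_1)(1-p_1^-)^2\,e^{M_{12}u_1^+/M_{11}}/M_{11}$$
is smooth and positive near $z$. At $z$ we have $Z_1=X_1/d_1$, and $Z_2$ is parallel to $X_2$. Lemma 1 with $h_2=0$ gives
$$g_1B=h_1\,(X_2d_1)\Big(\frac1{1-d_1}+\frac1{d_1}\Big)>0\quad\text{at }z.$$
Since $g_1(z)>0$, the function $\chi-\phi$ is eventually nondecreasing along the run. This is a contradiction.

Now let $z\in\mathcal E$ and $h_i=\operatorname{div}X_i$. By Lemma 2, the curve $\{g_i=0\}\subset\mathcal M$ is locally a graph over $w_i$. Since $X_iw_i>0$, we can choose a function $\Phi_i(w_i)$ with $\Phi_i'X_iw_i=h_i$ on this curve. Then
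$$\psi_i(w_1,w_2)=(h_i-\Phi_i'X_iw_i)/g_i$$
extends smoothly across the curve in $\mathcal M$. The function $\phi=\sum_i(\Phi_i+a_i\psi_i)$ satisfies $X_i\phi=h_i$ on $\mathcal M$. Hence
$$\operatorname{div}X=X\phi+O(a_1^2+a_2^2).$$
Finally, $\|\nabla_iJ_i\|^2=N^2a_{-i}^2\,v_i^\top Mv_i$, so (3) makes the remainder integrable. ∎

### A.3 Proof of Proposition 2

By Proposition 1 we may assume $\delta>r$. Let $\mathcal A_n$ be the measurable set of initial points whose distance to $\mathcal M$ tends to zero and for which $\int_0^T\operatorname{div}X\,d\tau\ge-n$ for all $T$. By Proposition 1 and Lemma 3, every initialization violating either conclusion lies in some $\mathcal A_n$.

Suppose $\mathcal A_n$ has positive measure. By Egorov's theorem, a subset $\mathcal A$ of positive measure approaches $\mathcal M$ uniformly at integer times. By Liouville's formula, its images have volume at least $e^{-n}\operatorname{vol}(\mathcal A)$. But they lie in shrinking neighborhoods of the compact null set $\mathcal M$, a contradiction. ∎

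### A.4 Reversibility and Rescaling

From here on $c=\nu=1/2$ and $\delta>r$. Put
$$F_i=f_i^++f_i^-=\frac{1-m_i^2-\rho_i^2}{2},\qquad G_i=f_i^+-f_i^-=-\rho_im_i,$$
$$e_i=2d_i-1=\frac{\delta(m_{-i}+\delta\rho_{-i}m_i)}{1-\delta^2\rho_1\rho_2}.$$
Adding and subtracting the equations for $p_i^\pm$ gives
$$\begin{aligned}
8\,dm_i/d\tau&=a_{-i}\big(4F_i^2+G_i^2+5e_iF_iG_i\big),\\
8\,da_i/d\tau&=a_{-i}\big(5F_iG_i+e_i(F_i^2+4G_i^2)\big).
\end{aligned}\tag{10}$$
Exchanging the labels $H$ and $L$ acts on policies by $R:(m,a)\mapsto(-m,a)$. The first right side in (10) is even in $m$ and the second is odd, so $R$ reverses the flow. Moreover,
$$N\circ R=N,\qquad \bar\kappa\circ R=1-\bar\kappa.\tag{11}$$

Let $F_0=(1-\rho^{\star2})/2$ and $\beta=\delta F_0^2/(1-r^2)$. Substitute
$$m_i=\varepsilon\xi_i,\qquad a_i=\frac{\varepsilon^2\beta}{4F_0^2}\,b_i,\qquad t=\frac{\varepsilon\beta\tau}{8}.$$
With primes denoting derivatives in $t$, system (10) becomes
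$$\xi_i'=b_{-i}+O(\varepsilon^2),\qquad b_i'=b_{-i}(\xi_{-i}-\alpha\xi_i)+O(\varepsilon^2),\tag{12}$$
where
$$\alpha=\frac{5F_0\rho^\star}{\beta}-r=\frac{10r(1-r^2)}{\delta^2-r^2}-r=1+k.$$
This family is analytic in the state and in $(\varepsilon,\delta)$, including at $\varepsilon=0$.

Set $\zeta=\sqrt{1+k/2}$, $\xi_{1,2}=P\pm Q/\zeta$ and $b_{1,2}=U\mp W/\zeta$. At $\varepsilon=0$, system (12) is then exactly (5). For every $\varepsilon$ it has the two reversing symmetries
$$R(P,Q,U,W)=(-P,-Q,U,W),\qquad \widetilde R(P,Q,U,W)=(-P,Q,U,-W).$$
The second is $R$ composed with exchange of the agents. A solution with $P=Q=0$ at time $0$ and $P=W=0$ at time $\ell$ therefore extends by reflection to a $4\ell$-periodic orbit.

Finally, solutions of (5) are preserved by the scaling
$$(P,Q,U,W)(t)\mapsto(hP,hQ,h^2U,h^2W)(ht),\qquad h>0,\tag{13}$$
which multiplies $I$ by $h^2$.

### A.5 Supporting Results for the Figure Eight

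Define $Y=W-(2+k)PQ$. On a level set of $I$, system (5) reads
$$P'=U=I-Q^2-\tfrac k2P^2,\qquad Q'=W=(2+k)PQ+Y,\qquad Y'=-2PW.\tag{14}$$
For $k\ge0$, a *quarter orbit* is a solution on $[0,\ell]$ with $I=1$ such that
$$P(0)=Q(0)=0,\qquad P(\ell)=W(\ell)=0,\qquad W(0)>0,\qquad Q(\ell)>1,$$
and $P,Q,Y>0$ on $(0,\ell)$. On its periodic extension, $U$ is even and $2\ell$-periodic.

**Lemma 4** (Reduction to a Hill equation). *Let $(\hat P,\hat Q,\hat Y)$ solve the linearization of (14) along a nonconstant orbit. Then $\eta=\hat Y+2P\hat Q$ satisfies*
$$\eta'=2(U\hat Q-W\hat P),\qquad \eta''=2U\eta.\tag{15}$$
*The map from variations to $(\eta,\eta')$ is onto, and its kernel is the flow direction.*

*Proof.* The first identity follows from $\hat Y'=-2W\hat P-2P\hat W$ and $\hat Q'=\hat W$. For the second, use
$$\hat U=-2Q\hat Q-kP\hat P,\qquad \hat W=(2+k)(Q\hat P+P\hat Q)+\hat Y$$
together with (5) to obtain
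$$(U\hat Q-W\hat P)'=U'\hat Q+U\hat W-W'\hat P-W\hat U=U(\hat Y+2P\hat Q).$$
On a nonconstant orbit $(U,W)\ne0$. Thus $\eta=\eta'=0$ exactly for multiples of $(U,W,-2PW)$. ∎

Let $\eta_N$ and $\eta_D$ solve $\eta''=2U\eta$ with initial data $(\eta,\eta')(0)=(1,0)$ and $(0,1)$, respectively.

**Lemma 5** (Signs at the end of a quarter orbit). *Along any quarter orbit,*
$$\eta_D(\ell)>0,\qquad \eta_D'(\ell)\ge0,\qquad \eta_N(\ell)>0,\qquad \eta_N'(\ell)<0.$$
*The second inequality is an equality if and only if $k=0$.*

*Proof.* *The coefficient $U$ decreases.* Since $P(0)=0$ and $P'\le1-kP^2/2$, we have $kP^2/2\le1$. Hence $-U\le Q^2$. Also $W>(2+k)PQ$ on $(0,\ell)$. Therefore
$$U'=-kPU-2QW<kPQ^2-2(2+k)PQ^2<0 .$$
So $U$ falls strictly from $1$ to $1-Q(\ell)^2<0$.

*The solution $\eta_D$.* Let $\mu=2/(2+k)$ and $\phi=Q^\mu$. From $Q''=kPW+(2+k)QU$ and $k=(1-\mu)(2+k)$, we get
$$\frac{\phi''}{\phi}=2U-\mu(1-\mu)\frac{WY}{Q^2}.$$
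The Wronskian $V=\eta_D'\phi-\eta_D\phi'$ is $O(t^\mu)$ as $t\downarrow0$ and satisfies
$$V'=\mu(1-\mu)\frac{WY}{Q^2}\,\phi\,\eta_D .$$
While $\eta_D>0$, we thus have $V\ge0$, so $\eta_D/\phi$ is nondecreasing. It follows that $\eta_D>0$ on $(0,\ell]$. Since $\phi'(\ell)=0$, we have $\eta_D'(\ell)=V(\ell)/\phi(\ell)\ge0$, with equality exactly when $\mu=1$.

Moreover, $\eta_D''=2U\eta_D$ is first positive and then negative. Hence $\eta_D'\ge0$ on all of $[0,\ell]$.

*The solution $\eta_N$.* Put $E=\eta_N'\eta_D'-2U\eta_N\eta_D$. Then $E(0)=0$ and $E'=-2U'\eta_N\eta_D$. If $\eta_N$ had a first zero $t_0\in(0,\ell]$, integration would give $E(t_0)>0$. But $E(t_0)=\eta_N'(t_0)\eta_D'(t_0)\le0$. Hence $\eta_N>0$ on $[0,\ell]$.

Now $y=\eta_N'/\eta_N$ satisfies $y'=2U-y^2$ and is not identically zero. Since $\int_0^\ell U\,dt=P(\ell)-P(0)=0$, we obtain $y(\ell)=-\int_0^\ell y^2\,dt<0$. ∎

For $q>1$, let $\mathcal S_k(q,\ell)$ be the value of $(P,Q)$ reached by flowing backward for time $\ell$ from $(P,Q,U,W)=(0,q,1-q^2,0)$.

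**Lemma 6** (Nondegeneracy). *At a quarter orbit, the derivative of $\mathcal S_k$ is invertible.*

*Proof.* Let $(\hat q,\hat\ell)$ lie in the kernel. The variation generated by $\hat q$ has $\eta(\ell)=0$ and $\eta'(\ell)=2(1-q^2)\hat q$. At time $0$ it satisfies $(\hat P,\hat Q)=\hat\ell\,(U,W)$, so $\eta'(0)=0$. Thus $\eta$ is a multiple of $\eta_N$. Since $\eta_N(\ell)>0$, it vanishes identically. Hence $\hat q=0$, and then $\hat\ell=0$. ∎

### A.6 Proof of Proposition 3

*Shooting.* Fix $k\ge0$, $I\ge0$ and $q>\sqrt I$. Follow (14) backward from $(P,Q,Y)=(0,q,0)$, using dots for backward derivatives. The solution enters the quadrant $P,Q>0$ transversally.

Inside the quadrant, $\dot Y=2P((2+k)PQ+Y)$, so $Y$ is positive and increasing. Since $\dot Q\le-Y$, the solution can remain there only for a finite time. It cannot blow up first. Indeed,
$$(PQ)^{\displaystyle\cdot}\le q^3-PY$$
shows that $\int PY$, and hence $\int P$, is finite. Grönwall's inequality applied to $\dot P\le q^2+(kP/2)P$ then bounds $P$, and the linear equation for $Y$ bounds $Y$.

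The solution therefore exits through the side $\{Q=0<P\}$, through the side $\{P=0<Q\}$, or through the corner. Exits through the first side are transversal because $Y>0$. Exits through the second are transversal too: if $P=\dot P=0$, then $\ddot P=-2QW<0$, contradicting $P>0$ just before. So each side exit is an open condition on $(k,I,q)$.

Now set $I=1$. For $q$ near $1$, linearization at the equilibrium $(0,1,0,0)$ gives, at backward time $t$,
$$P=\frac{2(q-1)}{\omega_0}\sin(\omega_0t)+O((q-1)^2),\qquad Q=1+O(q-1),\qquad \omega_0^2=2(2+k).$$
The exit is then through $\{P=0<Q\}$.

For large $q$, use (13) to pass to starting height $1$ and $I=q^{-2}$. At $I=0$ we have $\dot P>0$, so the exit is through $\{Q=0<P\}$. By openness, the same holds for large $q$. Both conclusions are locally uniform in $k$.

By connectedness, for every $k\geq0$ some $q>1$ gives a corner exit. This solution is a quarter orbit.

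*An analytic branch.* Let $\mathcal C\subset[0,\infty)\times(1,\infty)$ be the set of pairs $(k,q)$ that give corner exits. It is closed, and the preceding bounds make its projection to $k$ proper and surjective. At a corner exit, both $P$ and $Q$ cross zero transversally. So $\mathcal C$ is locally described by $\mathcal S_k(q,\ell)=0$, and by Lemma 6 it is locally an analytic graph over $k$. The projection is thus a finite covering of $[0,\infty)$, and it has a global analytic section.

Reflecting these quarter orbits gives the periodic orbits. On a quarter orbit $Q$ increases strictly and $P>0$ between the endpoints, so the projection is a figure eight.

*Multipliers.* The first integral and the flow direction contribute the multipliers $1,1$. By Lemma 4, the other two are those of the Hill equation (15) over time $4\ell$.

Because $U$ is even, $\eta_N$ is even and $\eta_D$ is odd. The monodromy from $-\ell$ to $\ell$ therefore has trace
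$$\mathcal T(k)=2(\eta_N\eta_D'+\eta_N'\eta_D)(\ell).$$
Using $\eta_N\eta_D'-\eta_N'\eta_D=1$, we can write this in two ways:
$$\mathcal T(k)=-2+4\eta_N(\ell)\eta_D'(\ell)=2+4\eta_N'(\ell)\eta_D(\ell).$$
Lemma 5 gives $-2<\mathcal T(k)<2$ for $k>0$, and $\mathcal T(0)=-2$. Write $\mathcal T=2\cos\vartheta$. Then $\vartheta$ is analytic and nonconstant on $(0,\infty)$, and the multipliers over $4\ell$ are $e^{\pm2\mathrm i\vartheta}$. ∎

### A.7 Proof of Proposition 4

We use the following theorem (Sevryuk, 1986; 1995; Broer et al., 1996).

> **Reversible KAM theorem.** Let $D\subset\mathbb R^m$ be a closed ball, and let $\omega:D\to\mathbb R^2$ be real analytic with derivative of rank two. On $\mathbb T^2\times D$, consider the real analytic system
> $$x'=\omega(y)+f(x,y),\qquad y'=g(x,y),$$
> with $f$ even and $g$ odd in $x$. Fix a complex neighborhood of $\mathbb T^2\times D$. If $f,g$ are holomorphic and sufficiently small there, the system has invariant tori close to tori $\{y=\mathrm{const}\}$. Each is invariant under $(x,y)\mapsto(-x,y)$ and carries a flow conjugate to a Diophantine linear flow. The measure of the part of $\mathbb T^2\times D$ not covered by these tori tends to zero with the size of $f,g$.

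*Periodic orbits of the exact system.* Choose $\delta_0\in(r,\delta_c)$ at which $\vartheta\ne\pi/2$ and $d\vartheta/dk\ne0$. Since $dk/d\delta<0$, Proposition 3 shows that this excludes only a discrete set. All constructions below take place for $(\varepsilon,I,\delta)$ in a small neighborhood of $(0,1,\delta_0)$.

Flow (12) backward from $(0,q,I-q^2,0)$. By Lemma 6 and the implicit function theorem, we can choose $q$ and $\ell$ analytically so that the solution reaches $P=Q=0$ after time $\ell$. The exact symmetries then give an analytic family of periodic orbits $\gamma(\varphi;I,\delta,\varepsilon)$, with $\varphi\in\mathbb R/2\pi\mathbb Z$, frequency $\Omega$, and $R\gamma(\varphi)=\gamma(-\varphi)$. For $\varepsilon>0$, $I$ is only a label for the orbit.

Two multipliers of this family equal $1$. The other two remain simple and nonreal. Reversibility makes the spectrum invariant under inversion, so they stay on the unit circle. Write them as $e^{\pm2\mathrm i\vartheta}$, and put $\Omega_\perp=\Omega\vartheta/\pi$.

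At $\varepsilon=0$, the scaling (13) shows that $\Omega$ is proportional to $\sqrt I$ and that $\vartheta$ is independent of $I$. Hence
$$\det\frac{\partial(\Omega,\Omega_\perp)}{\partial(I,\delta)}=\frac{\Omega}{\pi}\,\partial_I\Omega\;\partial_\delta\vartheta\ne0.\tag{16}$$
The determinant remains nonzero for small $\varepsilon$.

*Coordinates.* Take a Floquet solution $e^{\mathrm i\Omega_\perp t}v(\Omega t)$ of the linearized equation, with $v$ being $2\pi$-periodic and analytic in all arguments. The antilinear involution $v_0\mapsto R\bar v_0$ preserves the one-dimensional eigenspace of $e^{2\mathrm i\vartheta}$. We may therefore normalize $v$ analytically so that $R\overline{v(0)}=v(0)$. Reversibility then gives $Rv(\varphi)=\overline{v(-\varphi)}$.

Consider the map
$$(\varphi,I,z)\mapsto\gamma(\varphi;I)+\operatorname{Re}\big(z\,v(\varphi;I)\big),\qquad z\in\mathbb C .$$
At $\varepsilon=0$, the vectors $\partial_\varphi\gamma$ and $\partial_I\gamma$ are independent, because only the second changes the first integral. They span the generalized eigenspace of the multiplier $1$, and $\operatorname{Re}v,\operatorname{Im}v$ span its complement. The map is thus an analytic chart around the periodic orbit, for all nearby parameters.

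In this chart $R$ acts by $(\varphi,I,z)\mapsto(-\varphi,I,\bar z)$. By the definition of $v$, the flow is
$$\varphi'=\Omega+O(|z|^2),\qquad I'=O(|z|^2),\qquad z'=\mathrm i\Omega_\perp z+O(|z|^2).$$

*Applying the theorem.* Fix a small $\varepsilon>0$. Set $z=\varrho e^{\mathrm i\psi}/n$, and adjoin $\delta$ as a variable with $\delta'=0$. Let $y=(I,\varrho,\delta)$ range over a small ball $D$ about $(1,1,\delta_0)$, chosen independently of $\varepsilon$ and $n$. On a fixed complex neighborhood,
$$(\varphi,\psi)'=(\Omega,\Omega_\perp)(y)+O(1/n),\qquad y'=O(1/n).$$
This system is reversible under $(\varphi,\psi)\mapsto(-\varphi,-\psi)$, and (16) is the rank condition. Hence invariant tori cover all but $o(1)$ of $\mathbb T^2\times D$ as $n\to\infty$.

The variable $\delta$ is constant on each torus, since it is conserved and orbits are dense. Consider the values of $\delta$ in the projection of $D$ whose slice of tori is null for every $n$. By Fubini's theorem, the part of $\mathbb T^2\times D$ above these values has measure at most $o(1)$, and hence zero. So almost every $\delta$ near $\delta_0$ has tori of positive four-dimensional measure.

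Apply this along a sequence $\varepsilon\to0$, and cover the admissible $\delta_0$ by countably many intervals. The tori lie within $O(\varepsilon)$ of $p^\circ$, which proves the first claim.

*Behavior on a torus.* Every forward orbit is dense in its torus. For large $n$, the torus follows $\gamma$ closely around both lobes, so $Q$ takes both signs on it. Thus $m_1-m_2$ changes sign infinitely often.

The flow on the torus has a unique invariant probability measure $\mathfrak m$. The torus is $R$-invariant, so uniqueness makes $\mathfrak m$ $R$-invariant too. Since $ds=d\tau/N$, unique ergodicity shows that the limit in (6) exists and equals
$$\frac{\int\bar\kappa\,N^{-1}\,d\mathfrak m}{\int N^{-1}\,d\mathfrak m}.$$
By (11), this number equals one minus itself, so it is $1/2$. ∎

### A.8 Scope of the Results

All results concern exact gradient flow with one-step memory. Proposition 2 holds for all parameters, including the $LL$ start. It does not bound the measure of runs that converge to $\mathcal E$ while violating (3).

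Proposition 4 relies on the exact symmetry at $c=\nu=1/2$. It holds for almost every discount factor and does not certify any particular one. It gives no numerical lower bound on the volume of the tori and does not show that they attract other runs. Whether permanent collusion has positive measure without this symmetry, or when $\Delta/\Gamma<1/9$ and $\delta>\delta_c$, remains open.
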